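# THE REFERENCE IS ONLY A SAMPLE: SHARP APPROXIMATION GAPS FOR RELAXED REGRET IN EVERY GEOMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An actor that distrusts its critic can minimize worst-case regret over a ball of plausible critics. Distributionally Robust Relaxed Regret Optimization (DR3O) replaces the search for the best action by a soft maximum under a reference distribution. Its approximation theorem applies when the reference gives mass $\alpha$ to the $\epsilon$-optimal actions of each plausible critic. That theorem concerns an exact integral, whereas the actor sees only $L$ sampled actions. We prove it for the sampled objective, for all policies and temperatures at once, with no assumption on the dimension or geometry of the ball. If perturbations have oscillation at most $M$, then beyond a burn-in nearly linear in $1/\alpha$, the worst-case error of sampling has exact order

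$$\min\Big\{M,\ \sqrt{\epsilon M\Big(1+\tfrac{\log(1/\alpha)}{\log(\alpha L)}\Big)}\Big\}.$$

If the reference also covers the doubled ball, error $O(\epsilon)$ is attainable with a sample nearly quadratic in $1/\alpha$, and this exponent is optimal.

## 1 Introduction

Replacing a search by an average helps only if the average can be estimated well enough to optimize. Accuracy at a decision chosen in advance does not ensure this, because an optimizer can move toward the decisions that a particular sample flatters. The usual remedy is to pay for the dimension of the model. For a class of value functions, that dimension may be infinite.

The issue arises in the regret framework of Anonymous (2027). Their Proposition 2 places the DR3O objective between canonical soft regret and hard worst-case regret. Their Appendix A.5 bounds the width of this interval by $\epsilon+\tau\log(1/\alpha)$, where $\tau$ is the temperature and $\alpha$ is the reference mass of $\epsilon$-optimal actions. This holds in every uncertainty geometry, but only for exact integrals. Their sampling analysis treats one gradient at one fixed policy, and gives no regret guarantee for a minimizer of the sampled objective.

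Existing uniform bounds supply such a guarantee only under further structure. They use $\widetilde O(m/\alpha)$ samples in dimension $m$ (Haussler & Welzl, 1987; Mohajerin Esfahani et al., 2015), or replace $m$ by a fat-shattering dimension (Alon et al., 1997; Bartlett, 1998). We show that no further structure is needed. On a norm ball, coverage itself limits how many patterns the critics can form among nearly optimal actions.

The paper makes three contributions.

- **An approximation theorem for the sampled objective.** Under the original coverage hypothesis alone, one sample controls all policies and temperatures. Its size can be nearly linear in $1/\alpha$, the number of draws needed to find a good action for a single critic.
- **A finite program for hard regret.** The sampled actions can serve both as comparators and as the support of the actor.
- **Matching lower bounds.** We determine the worst-case error up to absolute constants. We also identify the optimal sample exponent for recovering the population error.

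## 2 Decision model and reference coverage

We use the model of Anonymous (2027) at a fixed state. The action space $\mathcal A$ is compact metric and $\widehat Q\in C(\mathcal A)$ is the nominal critic. The perturbation ball $\mathcal B\subset C(\mathcal A)$ is compact, convex and symmetric. Plausible critics are $Q_h=\widehat Q+\delta h$ for $h\in\mathcal B$. Let $M>0$ satisfy

$$\delta(\max h-\min h)\le M\qquad\text{for all }h\in\mathcal B.$$

For a reference $\nu\in\mathcal P(\mathcal A)$ and a policy $\pi\in\mathcal P(\mathcal A)$, write

$$\mathrm S_{\tau,\nu}(f)=\tau\log\mathbb E_\nu e^{f/\tau},\qquad F_\pi(z)=\max_{h\in\mathcal B}\{Q_h(z)-\mathbb E_\pi Q_h\}.$$

The hard, relaxed and canonical regrets are

$$\mathcal R_0(\pi)=\max_zF_\pi(z),\qquad \overline{\mathcal R}_\tau(\pi)=\mathrm S_{\tau,\nu}(F_\pi),\qquad \mathcal R^{\rm can}_\tau(\pi)=\max_{h\in\mathcal B}\{\mathrm S_{\tau,\nu}(Q_h)-\mathbb E_\pi Q_h\}.$$

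Let $A_t(h)=\{z:Q_h(z)\ge\max Q_h-t\}$. Our only hypothesis is *coverage*: for some $\epsilon>0$ and $\alpha\in(0,1)$,

$$\nu(A_\epsilon(h))\ge\alpha\qquad\text{for all }h\in\mathcal B.\tag{1}$$

Under (1), Proposition 2 and equation (25) of Anonymous (2027) give

$$\mathcal R_0-\epsilon-\tau\log(1/\alpha)\ \le\ \mathcal R^{\rm can}_\tau\ \le\ \overline{\mathcal R}_\tau\ \le\ \mathcal R_0.\tag{2}$$

Now draw $Z_1,\dots,Z_L$ independently from $\nu$. Let $S$ be the set of sampled actions and $\nu_L$ their empirical distribution. Replacing $\nu$ by $\nu_L$ defines $\mathcal R^{\rm can}_{\tau,L}$ and $\overline{\mathcal R}_{\tau,L}$. We also put $\mathcal R_{0,L}(\pi)=\max_{z\in S}F_\pi(z)$.

### 2.1 Why is one critic at a time not enough?

For each fixed critic, about $1/\alpha$ draws find an $\epsilon$-optimal action. A uniform guarantee must also handle a critic chosen after the draws.

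**Example 1** (A critic that avoids the sample)**.** Let $\epsilon<M$ and let $\nu$ be uniform on $N$ actions. Consider all convex combinations of the critics $-M\mathbf 1_T$ with $|T|\le\epsilon N/(2M)$. By Markov's inequality, at least half the actions are $\epsilon$-optimal for each such critic. Yet for large $N$ the critic $-M\mathbf 1_S$ is allowed, and under it every sampled action loses $M$.

This family is convex but not symmetric. A norm ball would also contain the reflected critic, whose narrow peaks would violate coverage. Our proof makes this tension quantitative.

## 3 From population gaps to sampled gaps

### 3.1 The sampled ordering

**Theorem 1** (Ordering and approximation gaps after sampling)**.** *Assume (1) and let $\beta\in(0,1)$. Suppose that one of the following holds.*

*(a) For some integer $j\ge1$,*

$$\Delta=\epsilon+9\sqrt{j\epsilon M},\qquad L\ge\frac{52M}{j\epsilon}\,\alpha^{-1-1/j}\log^2(3L)+\frac9\alpha\log\frac{2j}\beta.$$

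*(b) Coverage (1) holds for all $h\in2\mathcal B$, and*

$$\Delta=21\epsilon,\qquad L\ge13\Big(\frac M\epsilon\Big)^2\alpha^{-2}\log^2(3L)+\frac9\alpha\log\frac2\beta.$$

*Then, with probability at least $1-\beta$,*

$$\nu_L(A_\Delta(h))\ge\alpha/8\qquad\text{for all }h\in\mathcal B.\tag{3}$$

*On this event, for every policy $\pi$ and every $\tau>0$,*

$$\mathcal R_0(\pi)-\Delta-\tau\log(8/\alpha)\le\mathcal R^{\rm can}_{\tau,L}(\pi)\le\overline{\mathcal R}_{\tau,L}(\pi)\le\mathcal R_{0,L}(\pi)\le\mathcal R_0(\pi).\tag{4}$$

The sample sizes do not involve the dimension of $\mathcal A$, the dimension of $\mathcal B$, a policy class, or the temperature. Part (b) recovers (2) up to constants.

In part (a), taking $j\ge\log(1/\alpha)$ gives $L=\widetilde O(1/\alpha)$ for fixed $M/\epsilon$. More precisely, $\widetilde O((M/\Delta)^2/\alpha)$ samples suffice for any target error with $\sqrt{\epsilon M\log(e/\alpha)}\lesssim\Delta\le M$. Margin bounds give this sample size for a Hilbert ball. Here it holds for every norm.

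### 3.2 Coverage bounds a local dimension

Fix an integer $j\ge1$ and a step size $0<\theta\le1/j$. For $h\in(1-j\theta)\mathcal B$ and $0\le i\le j$, define

$$E_i(h)=\bigcup_{h'\in h+i\theta\mathcal B}A_\epsilon(h'),\qquad \Delta_\theta=\epsilon+(j-1)\theta M+\frac{10\epsilon}\theta.$$

Thus $E_i(h)$ contains the actions that $i$ small changes of the critic can make nearly optimal.

At level $i<j$, let $h$ label an action $+$ if it lies in $E_i(h)$, and $-$ if it lies outside $A_{\Delta_\theta}(h)$. Other actions remain unlabeled. A family *shatters* a list of actions if every sign pattern on the list is the labeling of some member.

**Lemma 2** (Local dimension)**.** *Let $\mathcal G\subset(1-j\theta)\mathcal B$ satisfy $\nu(E_{i+1}(h))\le\mu$ for all $h\in\mathcal G$. If $\mathcal G$ shatters $d$ actions at level $i$, then*

$$d\le\Big(\frac{\theta M}\epsilon\Big)^2\frac\mu\alpha.$$

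The cost of sampling is roughly the dimension divided by the mass of the positive set. It therefore depends on the ratio $\nu(E_{i+1})/\nu(E_i)$. These masses all lie between $\alpha$ and $1$, so every critic has a level at which the ratio is at most $\alpha^{-1/j}$. Using more levels lowers this ratio but admits worse actions. Appendix A gives the proofs.

### 3.3 From the sampled objective to a policy

**Proposition 3** (Hard regret of a sampled minimizer)**.** *Suppose (3) holds. Let $\widehat\pi$ minimize $\overline{\mathcal R}_{\tau,L}$ to within $\epsilon_{\rm opt}$ over a class $\Pi$, which may depend on the sample. Then*

$$\mathcal R_0(\widehat\pi)\le\inf_\Pi\mathcal R_0+\Delta+\tau\log(8/\alpha)+\epsilon_{\rm opt}.$$

*If $\Pi=\mathcal P(S)$, then*

$$\mathcal R_0(\widehat\pi)\le\min_{\mathcal P(\mathcal A)}\mathcal R_0+2\Delta+\tau\log(8/\alpha)+\epsilon_{\rm opt}.$$

The second case is a convex program in at most $L$ variables. It uses only the restrictions of $\widehat Q$ and $\mathcal B$ to $S$. It requires neither a search over $\mathcal A$ nor a pilot estimate of a policy mean.

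## 4 How many counterfactual actions are needed?

The square root and the extra powers of $1/\alpha$ in Theorem 1 are both necessary. We show this for two errors that do not involve the temperature:

$$\operatorname{Gap}(S)=\sup_\pi\{\mathcal R_0(\pi)-\mathcal R_{0,L}(\pi)\},\qquad \operatorname{Exc}(S)=\min_{\mathcal P(S)}\mathcal R_0-\min_{\mathcal P(\mathcal A)}\mathcal R_0.$$

A soft maximum over $S$ with normalized weights is at most the hard maximum. Lower bounds on $\operatorname{Gap}$ therefore apply at every temperature and under every reweighting of the sample.

**Theorem 4** (Lower bounds)**.** *Let $\alpha\le1/8$ and $\epsilon\le M/3$. The following hold for each of the two errors.*

*(a) Suppose $1\le j\le M/(3\epsilon)$ is an integer and*

$$\frac{\log(1/\alpha)}\alpha\le L\le\frac\epsilon{136M}\,\alpha^{-1-1/j}.$$

*There is a finite instance, satisfying (1) even on $2\mathcal B$, whose error is at least $\frac17\sqrt{j\epsilon M}$ with probability at least $3/4$.*

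*(b) For every $L$, there is a finite instance satisfying (1) whose error is at least $\frac17\sqrt{\epsilon M}$ for every nonempty set of at most $L$ actions in the support of $\nu$.*

By part (b), coverage on $\mathcal B$ alone cannot give error $O(\epsilon)$ with any sample size depending only on $\alpha$, $\epsilon$ and $M$. By part (a) with $j=1$ and $M/\epsilon$ a large constant, the exponent $2$ in Theorem 1(b) cannot be reduced.

**Corollary 5** (Sharp sampling error)**.** *There is an absolute constant $C$ with the following property. Let $\alpha\le1/8$, $\epsilon\le M/3$ and $\alpha L\ge\big(C(M/\epsilon)\log^2(1/\alpha)\big)^2$. Put*

$$\psi=\min\Big\{M,\ \sqrt{\epsilon M\Big(1+\frac{\log(1/\alpha)}{\log(\alpha L)}\Big)}\Big\}.$$

*On every instance satisfying (1), both errors are at most $C\psi$ with probability at least $3/4$. Each error is at least $\psi/C$ with probability at least $3/4$ on some such instance.*

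For fixed $M/\epsilon$, a sample of size $\alpha^{-1}\operatorname{polylog}(1/\alpha)$ thus leaves a factor $\sqrt{\log(1/\alpha)/\log\log(1/\alpha)}$, until the error saturates at $M$. Any fixed extra power of $1/\alpha$ reduces this factor to a constant. Further sampling cannot improve the worst-case order.

## 5 Conclusion

The hypothesis that makes relaxed regret close to hard regret also makes it safe to optimize from a sample, and Corollary 5 gives the exact order of the loss. The results do not reduce the population bound (2) itself, and $1/\alpha$ may be exponential in the action dimension. Sharpness is in the worst case over geometries: for low-dimensional or Hilbert balls, classical bounds give smaller errors. We have not determined the optimal burn-in, or whether a proposal designed for the instance can beat Theorem 4(a).

## REPRODUCIBILITY STATEMENT

The results are theoretical. Appendix A proves the upper bounds and Appendix B proves the lower bounds and Corollary 5.

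## AI USE STATEMENT

The results and text were produced by Claude, an AI system. The proofs have not been formally verified.

# A Sampling guarantees and proofs

## A.1 Preliminaries

If $h'-h\in s\mathcal B$, then $Q_{h'}-Q_h$ has oscillation at most $sM$. Hence

$$A_t(h')\subset A_{t+sM}(h).\tag{5}$$

In particular, $E_i(h)\subset A_{\epsilon+(j-1)\theta M}(h)$ for $i<j$, so no action receives both labels. Convexity gives $h+i\theta\mathcal B\subset\mathcal B$ whenever $h\in(1-j\theta)\mathcal B$ and $i\le j$.

By compactness, the sets $\{(h,z):z\in E_i(h)\}$ and $\{(h,z):z\in A_t(h)\}$ are closed. The failure events below are projections of Borel sets, and so are universally measurable.

We use two standard Chernoff bounds. A binomial variable $X$ with mean $\lambda$ satisfies $\Pr(X\le\lambda/2)\le e^{-\lambda/8}$, and $\Pr(X\ge k)\le2^{-k}$ for $k\ge6\lambda$.

## A.2 The local dimension bound

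*Proof of Lemma 2.* The set

$$\mathcal U=\{\delta b+c:\ b\in\mathcal B,\ c\in\mathbb R,\ \|\delta b+c\|_\infty\le M\}$$

is compact, convex and symmetric.

**Step 1: a value at one action spreads to mass $\alpha$.** We claim that for $h\in\mathcal G$, $x\in E_i(h)$ and $u\in\mathcal U$,

$$\nu\{y\in E_{i+1}(h):u(y)\ge u(x)-2\epsilon/\theta\}\ge\alpha.\tag{6}$$

Write $u=\delta b+c$, and choose $h'\in h+i\theta\mathcal B$ with $x\in A_\epsilon(h')$. The set $A_\epsilon(h'+\theta b)$ lies in $E_{i+1}(h)$ and has mass at least $\alpha$ by (1). Each $y$ in it satisfies

$$Q_{h'}(y)+\theta u(y)\ge Q_{h'}(x)+\theta u(x)-\epsilon\ge Q_{h'}(y)+\theta u(x)-2\epsilon.$$

This proves (6).

**Step 2: shattering gives a margin.** Suppose $x_1,\dots,x_d$ are shattered, with $h_\sigma\in\mathcal G$ realizing $\sigma\in\{\pm1\}^d$. Put

$$G_\sigma=\max Q_{h_\sigma}-Q_{h_\sigma},\qquad u^\sigma=\tfrac12(G_{-\sigma}-G_\sigma).$$

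Up to a constant, $u^\sigma$ equals $\delta(h_\sigma-h_{-\sigma})/2$, so its oscillation is at most $M$. It is nonnegative at a zero of $G_\sigma$ and nonpositive at a zero of $G_{-\sigma}$. Hence $u^\sigma\in\mathcal U$.

A positive label means a gap of at most $\epsilon+(j-1)\theta M$, and a negative label means a gap greater than $\Delta_\theta$. Therefore

$$\sigma_lu^\sigma(x_l)\ge5\epsilon/\theta\qquad(1\le l\le d).\tag{7}$$

**Step 3: each action forces an increase in norm.** Let $h_+$ realize the all-plus pattern. Then every $x_l$ lies in $E_i(h_+)$. Define the seminorm

$$\|u\|^2=\int_{E_{i+1}(h_+)}u^2\,\mathrm d\nu,$$

which satisfies $\|u\|^2\le M^2\mu$ on $\mathcal U$.

Start with $\mathcal U_0=\mathcal U$ and $u_0=0$. For $t=1,\dots,d$, choose a sign $\sigma_t$ with $\sigma_tu_{t-1}(x_t)\le0$, and let $u_t$ minimize $\|\cdot\|$ over

$$\mathcal U_t=\{u\in\mathcal U_{t-1}:\sigma_tu(x_t)\ge5\epsilon/\theta\}.$$

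This set is compact and convex, and it is nonempty by (7). Since $u_{t-1}$ minimizes the seminorm over a convex set containing $u_t$,

$$\|u_t\|^2\ge\|u_{t-1}\|^2+\|u_t-u_{t-1}\|^2.$$

The function $\sigma_t(u_t-u_{t-1})/2$ belongs to $\mathcal U$ and is at least $5\epsilon/(2\theta)$ at $x_t$. By (6), it is at least $\epsilon/(2\theta)$ on a subset of $E_{i+1}(h_+)$ of mass at least $\alpha$. Thus $\|u_t-u_{t-1}\|^2\ge\alpha\epsilon^2/\theta^2$. Summing over $t$ gives $d\alpha\epsilon^2/\theta^2\le M^2\mu$. □

## A.3 Counting partial labelings

Our labelings are partial, so the usual Sauer lemma does not apply. The following substitute and its proof are due to Alon et al. (2021). We include the proof to fix the constants.

**Lemma 6** (Disambiguation)**.** *Suppose a nonempty family of partial labelings of $N$ positions shatters no set of more than $d$ positions. Then there is a collection of at most $(N+1)^{d\log_2(N+1)}$ total labelings that contains an extension of every member.*

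*Proof.* Let $s(\mathcal F)$ count the sets shattered by a family $\mathcal F$, including the empty set when $\mathcal F$ is nonempty. Initially $s\le(N+1)^d$.

For a position $x$, let $\mathcal F_x^\pm$ be the subfamilies labeling $x$ by $\pm$. A set shattered by either subfamily omits $x$ and is shattered by $\mathcal F$. If both subfamilies shatter it, then $\mathcal F$ also shatters its union with $\{x\}$. Hence $s(\mathcal F)\ge s(\mathcal F_x^+)+s(\mathcal F_x^-)$.

To extend a member $f$, scan the positions in order. At each position, predict the sign whose current subfamily has larger $s$, breaking ties toward $+$. If $f$ has the opposite label, output that label and restrict the current family to it. Call this a correction. Otherwise output the prediction and leave the family unchanged.

Each correction at least halves $s$, and the current family always contains $f$. There are thus at most $d\log_2(N+1)$ corrections. Their positions determine the output, which gives the count. □

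## A.4 Coverage passes to the sample

**Lemma 7** (Empirical coverage of a smaller ball)**.** *Assume (1), let $0<\theta\le1/j$, and put $W=(\theta M/\epsilon)^2$. Suppose*

$$L\ge13W\alpha^{-1-1/j}\log^2(3L)+\frac9\alpha\log\frac{2j}\beta.\tag{8}$$

*Then, with probability at least $1-\beta$, every $h\in(1-j\theta)\mathcal B$ satisfies $\nu_L(A_{\Delta_\theta}(h))\ge\alpha/8$.*

*Proof.* Let $a_i=\alpha^{1-i/j}$. For $0\le i<j$, define

$$\mathcal G_i=\{h\in(1-j\theta)\mathcal B:\ \nu(E_i(h))\ge a_i,\ \ \nu(E_{i+1}(h))\le a_{i+1}\}.$$

These families cover $(1-j\theta)\mathcal B$. Indeed, take the least $i\ge0$ with $\nu(E_{i+1}(h))\le a_{i+1}$, which exists because $a_j=1$. Then $\nu(E_i(h))\ge a_i$, by (1) if $i=0$ and by minimality otherwise.

By Lemma 2, $\mathcal G_i$ shatters at most $d_i=Wa_i\alpha^{-1-1/j}$ actions at level $i$. Let $\mathcal E_i$ be the event that some $h\in\mathcal G_i$ has $\nu_L(A_{\Delta_\theta}(h))<a_i/8$. Since $a_i\ge\alpha$, it suffices to prove $\Pr(\mathcal E_i)\le\beta/j$.

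Draw an independent second sample of size $L$. For fixed $h\in\mathcal G_i$, it has at least $a_iL/2$ points in $E_i(h)$ with probability at least $1-e^{-a_iL/8}$. This is at least $1/2$, because (8) gives $\alpha L\ge9\log2$. Hence $\Pr(\mathcal E_i)\le2\Pr(\mathcal E_i')$, where $\mathcal E_i'$ is the event that some $h\in\mathcal G_i$ does both of the following:

- it labels all but at most $a_iL/8$ points of the first sample $-$;
- it labels at least $a_iL/2$ points of the second sample $+$.

Fix the $2L$ points, and swap the $l$th points of the two samples independently with probability $1/2$ for each $l$. These swaps preserve the joint law.

For a fixed total labeling of the $2L$ points, let $X$ and $X'$ count the plus labels in the first and second samples after swapping. Each pair contributes a factor of expectation $1$ or $3/4$ to $(3/2)^{X'}(1/2)^X$. Markov's inequality gives

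$$\Pr\big(X\le a_iL/8,\ X'\ge a_iL/2\big)\le(3/2)^{-a_iL/2}\,2^{a_iL/8}\le e^{-a_iL/9}.$$

If $h$ witnesses $\mathcal E_i'$, every total extension of its labeling satisfies these two inequalities. Apply Lemma 6 with $N=2L$ and take a union bound. Since $9/\log2<13$,

$$\Pr(\mathcal E_i)\le2\exp\Big(\frac{d_i\log^2(3L)}{\log2}-\frac{a_iL}9\Big)\le2\exp\Big(-\frac{a_i}\alpha\log\frac{2j}\beta\Big)\le\frac\beta j.\qquad\square$$

## A.5 The sampled ordering and the policy comparison

*Proof of Theorem 1.* For (a), suppose first that $4j\epsilon\le M$. Take $\theta=2\sqrt{\epsilon/(jM)}$, so that $j\theta\le1$ and $W=4M/(j\epsilon)$. Then Lemma 7 applies. For $h\in\mathcal B$, (5) gives

$$A_{\Delta_\theta}\big((1-j\theta)h\big)\subset A_{\Delta_\theta+j\theta M}(h).$$

Moreover, $\Delta_\theta+j\theta M\le\epsilon+2j\theta M+10\epsilon/\theta=\Delta$. This proves (3).

If instead $4j\epsilon>M$, then $\Delta\ge\epsilon+M$. By (5), every $A_\Delta(h)$ contains $A_\epsilon(0)$. This set has empirical mass at least $\alpha/2$, except with probability $e^{-\alpha L/8}\le\beta$.

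For (b), apply Lemma 7 to the ball $2\mathcal B$, with oscillation bound $2M$, $j=1$ and $\theta=1/2$. The smaller ball is then $\mathcal B$, with $W=(M/\epsilon)^2$ and $\Delta_\theta=21\epsilon$.

Finally, integrating only over $A_\Delta(h)$ and using (3) gives

$$\mathrm S_{\tau,\nu_L}(Q_h)\ge\max Q_h-\Delta-\tau\log(8/\alpha).$$

Subtract $\mathbb E_\pi Q_h$ and maximize over $h$ to obtain the first inequality of (4). The others follow from $Q_h-\mathbb E_\pi Q_h\le F_\pi$ and $\mathrm S_{\tau,\nu_L}(f)\le\max_Sf\le\max f$. □

*Proof of Proposition 3.* Applying (4) at $\widehat\pi$ and at each competitor gives the first claim.

For the second, let $\pi^\star$ minimize $\mathcal R_0$. Since $S$ meets every $A_\Delta(h)$,

$$\min_{h\in\mathcal B}\ \max_{w\in\mathcal P(S)}\{\mathbb E_wQ_h-\mathbb E_{\pi^\star}Q_h\}\ge-\Delta.$$

The payoff is continuous and affine in each variable, and both sets are compact and convex. The minimax theorem (Sion, 1958) therefore lets us exchange the minimum and maximum. We obtain a single $w\in\mathcal P(S)$ with $\mathbb E_wQ_h\ge\mathbb E_{\pi^\star}Q_h-\Delta$ for all $h$. Thus $\mathcal R_0(w)\le\mathcal R_0(\pi^\star)+\Delta$, and the first claim completes the proof. □

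These arguments also show that $\operatorname{Gap}(S)$ and $\operatorname{Exc}(S)$ are at most $\Delta$ whenever $S$ meets every $A_\Delta(h)$.

# B Lower-bound constructions

We prove Theorem 4 with $\delta=1$, taking $j=1$ in part (b). Put

$$g=\sqrt{j\epsilon M/12},\qquad H=M/6.$$

Then $g^2=j\epsilon H/2$. The condition $j\le M/(3\epsilon)$ gives $\epsilon/2\le g\le H$.

For each part we first build a *base instance* with $\mathcal B=\operatorname{conv}\{\pm h_T\}$, for a finite family of generators $h_T$. It has four properties.

1. $\widehat Q\le H$, and every $h_T$ takes values in $[-H,0]$.
2. The required coverage holds using total reference mass at most $1/2$.
3. Some policy $\pi^\circ$ has $\mathbb E_{\pi^\circ}Q_h\ge-\epsilon/4$ for all $h\in\mathcal B$.
4. For some $T$, we have $\max Q_{h_T}\ge0$, while $Q_{h_T}\le-g$ at every sampled base action.

Property 4 holds with probability at least $3/4$ in part (a), and always in part (b). Appendix B.3 assigns the remaining reference mass and converts these properties into regret bounds.

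## B.1 A tree that hides its peaks

The idea is to couple each action to a block of further actions. Lowering the action lowers the block. Raising it far enough to create a peak raises the block at least as high, so coverage survives reflection.

Let $n=\lfloor(8\alpha)^{-1/j}\rfloor$ and $k=\epsilon n/(8g)$. The assumptions on $L$ give $(8\alpha)^{-1/j}\ge17(M/\epsilon)\alpha L$, and hence

$$n\ge16(M/\epsilon)\alpha L\ge2,\qquad 12\alpha L\le k\le n/4.$$

Take the complete $n$-ary tree of depth $j$. The actions are its edges and its leaves. The *block* of an internal node consists of its $n$ outgoing edges, and the block of a leaf is the leaf itself. Give every block mass $2\alpha$, spread uniformly. There are at most $2n^j\le1/(4\alpha)$ blocks, so this uses mass at most $1/2$.

Put $K=H/g\ge1$. For a vector $c$ indexed by edges, define node levels by

$$b_c(\text{root})=0,\qquad b_c(w)=b_c(v)-g/j-Kc_e\quad\text{for each edge }e=(v,w).$$

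Define a critic, affine in $c$, by

$$Q^c(e)=b_c(v)-c_e\quad\text{for }e=(v,w),\qquad Q^c(w)=b_c(w)\quad\text{for a leaf }w.$$

Call an edge set $T$ *admissible* if it has at most $k$ edges in each block and at most one edge on each root-to-leaf path. Set $\widehat Q=Q^0$, and $h_T=Q^{g\mathbf 1_T}-Q^0$ for admissible $T$. Then $\widehat Q\le0$ and each $h_T$ takes values in $\{0,-g,-H\}$. This is property 1.

**Coverage.** For $h\in2\mathcal B$, we have $Q_h=Q^c$ for some $c$ such that $|c_e|$ averages at most $2gk/n=\epsilon/4$ on each internal block. Every edge $e=(v,w)$ satisfies

$$Q^c(e)=\Big(1-\frac1K\Big)b_c(v)+\frac1Kb_c(w)+\frac g{jK}\le\max b_c+\frac\epsilon2.$$

Take a node maximizing $b_c$. If it is a leaf, that leaf is $\epsilon$-optimal. Otherwise, at least half of its outgoing edges have $c_e\le\epsilon/2$, and these are $\epsilon$-optimal. Either way the $\epsilon$-optimal actions have mass at least $\alpha$, which gives property 2. The uniform policy on the root block gives property 3.

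**Avoiding the sample.** Each internal block receives a binomial number of draws with mean $2\alpha L$. This number exceeds $k$ with probability at most $2^{-12\alpha L}\le\alpha$. Hence, with probability at least $3/4$, no internal block receives more than $k$ draws.

On this event, let $T$ consist of the sampled edges that have no sampled edge above them. This set is admissible. Under $Q_{h_T}$:

- an edge of $T$ has value at most $-g$;
- an edge below an edge of $T$ has value at most $-H\le-g$;
- every leaf has value at most $-j\cdot g/j=-g$.

An unsampled root edge exists and has value $0$. This is property 4.

## B.2 An obstruction at the boundary of the ball

For part (b), take a block of $N\ge4gL/\epsilon$ actions and one further action $o$. Note that $N\ge2L$. Give the block mass $1/4$, spread uniformly, and give $o$ mass $1/4$. For each subset $T$ of the block with $|T|\le L$, set

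$$\widehat Q=0\ \text{ and }\ h_T=-g\mathbf 1_T\ \text{ on the block},\qquad \widehat Q(o)=H-g,\quad h_T(o)=-H.$$

Property 1 is immediate. Taking $T$ to be the sampled part of the block gives property 4. For $h\in\mathcal B$, the average of $|h|$ on the block is at most $gL/N\le\epsilon/4$, which gives property 3.

For coverage, write $h=\sum_T\lambda_Th_T$ with $\sum_T|\lambda_T|\le1$, and let $t=\sum_T\max\{-\lambda_T,0\}$. Then $Q_h\le tg$ on the block, and $Q_h(o)\ge2tH-g$.

If $tg>\epsilon/2$, then $tH>g$. In that case $Q_h(o)>tH\ge tg$, so $o$ is optimal. Hence either $o$ is optimal or $\max Q_h\le\epsilon/2$. In the latter case, at least half the block has $Q_h\ge-\epsilon/2$ and is $\epsilon$-optimal. The $\epsilon$-optimal actions thus always have mass at least $1/8\ge\alpha$. This is property 2.

## B.3 From a missed critic to regret

*Proof of Theorem 4.* We extend either base instance in two ways. In both, any reference mass left over is placed on one leaf, or on $o$. This affects none of properties 1–4.

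**The value gap.** For each generator, add an action $d_T$ of reference mass zero, and set $h_{T'}(d_T)=-2H\,\mathbf 1\{T'=T\}$. Choose $\widehat Q(d_T)$ so low that $d_T$ is never optimal for $h\in2\mathcal B$. Coverage is preserved, and oscillations are at most $2H\le M$.

Take $T$ from property 4, and let $\pi$ be the point mass at $d_T$. Both $\mathcal R_0(\pi)$ and $\mathcal R_{0,L}(\pi)$ maximize a convex function of $h$, so it suffices to examine the points $\pm h_{T'}$.

The term $-h(d_T)$ equals $2H$ at $h_T$ and is nonpositive at all the other points. On base actions, any two of these perturbations differ by at most $2H$. Both maxima are therefore attained at $h_T$, and

$$\operatorname{Gap}(S)\ge\max Q_{h_T}-\max_SQ_{h_T}\ge g.$$

**The excess regret.** Return to the base instance. Add two actions $p_\pm$, each of mass $1/4$, and an independent perturbation coordinate $s\in[-1,1]$ that affects only them:

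$$Q_{h,s}(p_\pm)=-H\pm3Hs.$$

Oscillations are at most $6H=M$. Coverage is preserved, because either a new action is optimal or the base maximum is the overall maximum.

Every plausible critic has maximum at most $2H$, with equality when $s=\pm1$. Property 3 thus gives $\mathcal R_0(\pi^\circ)\le2H+\epsilon/4$.

The average of the critics $Q_{h_T,1}$ and $Q_{h_T,-1}$ is at most $-g$ at every sampled action, including $p_\pm$. Averaging the regrets under these two critics shows that $\mathcal R_0(\pi)\ge2H+g$ for every $\pi\in\mathcal P(S)$. Consequently

$$\operatorname{Exc}(S)\ge g-\epsilon/4\ge g/2\ge\tfrac17\sqrt{j\epsilon M}.\qquad\square$$

## B.4 Matching the two bounds

*Proof of Corollary 5.* Write $x=\alpha L$ and $r=\log(1/\alpha)/\log x$.

For the upper bound, take $j=\lceil4r\rceil$ and $\beta=1/4$, so that $\alpha^{-1/j}\le x^{1/4}$. Both $\log(3x)$ and $\log(1/\alpha)$ are at least $2$, so $\log(3L)\le\log(3x)\log(1/\alpha)$. For large $C$ we also have $j\le x$. After multiplication by $\alpha$, the sample size required in Theorem 1(a) is therefore at most

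$$\frac{52}C\,x^{3/4}\log^2(3x)+9\log(8x).$$

This is at most $x$ when $C$ is large, since $x\ge C^2$. Both errors are then $O(\sqrt{(1+r)\epsilon M})$. Separately, with probability at least $1-e^{-x}$ the sample meets $A_\epsilon(0)$, and then (5) bounds both errors by $\epsilon+M$. Use whichever bound is smaller.

For the lower bound, apply Theorem 4(b) if $r<2$. Otherwise take $j=\min\{\lfloor r/2\rfloor,\lfloor M/(3\epsilon)\rfloor\}\ge1$. Then $\alpha^{-1/j}\ge x^2\ge136(M/\epsilon)x$ and $x\ge\log(1/\alpha)$. Theorem 4(a) applies, and $\sqrt{j\epsilon M}$ is at least a constant multiple of $\psi$. □

# C Related literature

## C.1 Positioning and closest work

**Soft regret.** The model, the three objectives and the population bound (2) are due to Anonymous (2027). Wang et al. (2026) earlier analyzed a soft-max regret and its importance-sampling estimator for finitely many responses under $\ell_1$ ambiguity. Fiechtner & Blanchet (2025) study hardness and convex relaxations of Wasserstein regret. Xu & Jiang (2026) give a dimension-dependent soft-maximum bound in adaptive robust optimization.

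**Sampled robust programs.** The scenario approach controls violation probabilities through the number of decision variables (Calafiore & Campi, 2006). Kanamori & Takeda (2012) and Mohajerin Esfahani et al. (2015) turn this control into worst-case guarantees using level-set conditions like (1). Optimized over the reference, our $\alpha$ is the generalized maximin volume of Hanneke & Wang (2025). In those sampling bounds, coverage and dimension are separate inputs. To our knowledge, neither the removal of the dimension for norm balls nor the rate in Corollary 5 was known.

## C.2 Sources of the proof techniques

**Uniform convergence.** The second-sample argument is that of Vapnik & Chervonenkis (1971) and Haussler & Welzl (1987). Lemma 6 is from Alon et al. (2021). The sets $E_i(h)$ resemble the disagreement regions of active learning (Hanneke, 2014), and choosing a level of slow growth is the familiar ball-growing pigeonhole argument.

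**Dimension from norm comparison.** Grothendieck (1954) showed that a function space on which the $L^\infty$ and $L^2$ norms are comparable is finite-dimensional. Lemma 2 is a local, scale-sensitive relative of that fact. Its last step is a progress argument in the style of Novikoff (1962). What we add is the derivation of the local comparison (6) from coverage, its use across levels, and the matching constructions of Appendix B.
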